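# Uniqueness without Factorization in Logical Credal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian network is fixed by one conditional probability table per node. We ask what such tables fix in a Logical Credal Network, whose structure may mix undirected edges and directed cycles. Assuming that no table contains both 0 and 1, we give a graphical criterion for a marginal to be determined by the tables. The criterion is exact, and can be checked in polynomial time, in every structure that avoids one family of complete subgraphs. For the joint distribution it is exact in all structures. We then show that uniqueness does not bring an efficient factorization with it, under a standard complexity assumption: inference in networks with a single model is PSPACE-complete, and remains hard when a constant additive error is allowed.

## 1. Introduction

This paper is concerned with the specification of *Logical Credal Networks* (LCNs), the language of Qian et al. [13] in which probabilistic assessments generate a graph and the graph generates independence relations. Cozman [6] isolated the relevant graph, the *structure* of a LCN, and restated the Markov condition of the language in terms of *strict descendants*. He showed that positive distributions factorize when the structure is a chain graph. Later work [7] obtained a factorization for cyclic structures from Koster's theory [12], which rests on a global Markov condition. We keep the original condition.

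Suppose a user supplies a precise probability for each proposition given each configuration of its boundary. On a directed acyclic graph every query then has a precise answer. With directed cycles, some queries have precise answers and others do not. Which are which, and can the precise answers be read from a product of factors?

Recovering a distribution from conditionals is an old problem. Full conditionals determine a positive distribution [3], and Gelman and Speed [10] examined other lists of conditionals. Evans [8, Theorem 5.1] recovered marginals from a cycle of positive conditionals through a Markov chain. Baier et al. [2] observed that tables on a cyclic graph may have no solution, one, or infinitely many. In a LCN the difficult part is to prove that a marginal is *not* determined. The two distributions that witness this must have binary variables and obey the Markov condition, and the tables at the ends of an undirected edge constrain each other.

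We define *safe* sets of nodes through a game played with strict descendants, and show that their marginals are determined (Theorem 7). Our first main result is the converse (Theorems 9 and 10). It covers every structure without a *large ring*, a particular complete subgraph with at least four nodes; with large rings we settle only part of the question. Our second main result is that inference is PSPACE-complete in structures where the whole joint distribution is determined (Theorem 13).

## 2. Structures and Tables

A *structure* is a graph on a set $\mathcal N$ of $n$ propositions. Two nodes are joined by at most one edge, either directed ($A\to B$) or undirected ($A\sim B$). If the construction in [6] leaves both kinds of edge between two nodes, we keep the undirected one, as this does not affect the Markov condition.

The *boundary* $\mathrm{bd}(A)$ consists of the parents $\mathrm{pa}(A)$ and the neighbors $\mathrm{ne}(A)$. A *path* is a sequence of distinct nodes, each in the boundary of the next. A set is *ancestral* if it contains the boundaries of its nodes. We write $X_A$ for the indicator of $A$, and $X_T=\prod_{A\in T}X_A$.

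**Definition 1.** Node $A$ *hides* node $B\ne A$ if some path from $A$ to $B$ avoids $\mathrm{bd}(A)$. The nodes hidden by $A$ form the set $h(A)$. The nodes *visible* from $A$ form the set $v(A)=\mathcal N\setminus(\{A\}\cup h(A))$.

Thus $h(A)$ consists of the strict descendants of $A$ outside $\{A\}\cup\mathrm{bd}(A)$. By [6, Theorem 9], the Markov condition of a LCN says that each $A$ is independent of $v(A)\setminus\mathrm{bd}(A)$ given $\mathrm{bd}(A)$. Two facts are immediate from the definition:

- **(H1)** If $A\to B$, then $A$ hides $B$.
- **(H2)** If $\mathrm{bd}(B)$ meets $\{A\}\cup h(A)$, then $B\in\{A\}\cup h(A)\cup\mathrm{bd}(A)$.

A *table* for $A$ is a function $p_A$ from the configurations of $\mathrm{bd}(A)$ to $[0,1]$. Given a table for each node, the assessments $\mathbb P(A\mid b)=p_A(b)$ form a LCN with the given structure. As in [13], an assessment is read as a linear constraint, here $\mathbb P(A\wedge b)=p_A(b)\mathbb P(b)$. A *model* is a distribution that satisfies the assessments and the Markov condition. Equivalently,

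$$\mathbb E\big[(X_A-p_A)\,f\big]=0\quad\text{for every node } A \text{ and every function } f \text{ of } v(A).\tag{1}$$

Some restriction on tables is needed. If $A\sim B$ and each table copies the other node, then every distribution with $X_A=X_B$ is a model.

**Definition 2.** A table is *non-forcing* if all its entries are smaller than one. A set $S$ of nodes is *determined* if, for every choice of non-forcing tables, all models have the same marginal on $S$.

Zero entries are allowed, and hence so are many hard constraints. By exchanging the truth values of a proposition, we can make non-forcing any table that does not contain both 0 and 1.

## 3. Deadlocks

**Definition 3.** A node $A\in T$ is *free* in $T$ if it hides no node of $T$. A nonempty set with no free node is a *deadlock*.

A *ring* is a set of $k\geq3$ nodes with edges $A_1\to A_2\to\dots\to A_k\to A_1$, in which every other pair of nodes is joined by an undirected edge. A ring is *large* if $k\ge4$. By (H1), every ring is a deadlock.

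**Lemma 4.** An inclusion-minimal deadlock is either a ring or a pair of non-adjacent nodes that hide each other.

**Proof.** Every deadlock contains a cycle of the relation "hides", and the nodes of such a cycle form a deadlock. A minimal deadlock can therefore be listed as $A_1,\dots,A_k$, with indices modulo $k$, so that $A_i$ hides $A_{i+1}$ and no other node of the list. If $k=2$, neither node is in the boundary of the other.

Let $k\ge3$. Take a path from $A_{i+1}$ to $A_{i+2}$ that avoids $\mathrm{bd}(A_{i+1})$. It starts inside $\{A_i\}\cup h(A_i)$ and ends outside, so by (H2) it contains a node of $\mathrm{bd}(A_i)$. That node is hidden by $A_{i+1}$. Since $A_i$ is not, (H2) gives $A_i\in\mathrm{bd}(A_{i+1})$. Hence $A_i\to A_{i+1}$ for every $i$.

Now suppose that $1\le d\le k-3$ and that $A_i\in\mathrm{bd}(A_{i+d})$ for every $i$. Then $\mathrm{bd}(A_{i+d+1})$ contains $A_{i+1}\in h(A_i)$, so (H2) gives $A_{i+d+1}\in\mathrm{bd}(A_i)$. As $A_{i+d+1}$ does not hide $A_i$, this edge is undirected by (H1). Induction on $d$ produces all the undirected edges of a ring. ∎

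We now play a game whose positions are sets of nodes. There are two moves from a position $T$. We may *drop* any node, or we may *expand* a node $A$ that is free in $T$, moving to $(T\setminus\{A\})\cup\mathrm{bd}(A)$.

**Definition 5.** A set is *safe* if no sequence of moves, including the empty sequence, leads from it to a deadlock.

**Example 1.** Take the cycle $A_1\to\dots\to A_k\to A_1$ with $k\geq 4$, on which the Markov condition is empty [6, Example 4]. Each node hides all others except its parent, so any two non-adjacent nodes form a deadlock. The safe sets are the subsets of adjacent pairs. If we add a node $E$ with two parents on the cycle, then $\{E\}$ is safe exactly when those parents are adjacent.

**Example 2.** A chain graph has no deadlock, because a node hides only nodes in later chain components. The directed cycle $A\to B\to C\sim A$ has none either, since $h(A)=\{B\}$, $h(B)=\{C\}$ and $h(C)=\emptyset$.

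Call a set *stable* if no two of its nodes are neighbors. By Lemma 4, a minimal deadlock that is not a large ring is stable and has at most three nodes. Such deadlocks can be reached economically.

**Lemma 6.** Suppose a stable set $D$ can be reached from $S$. Then there are stable sets $U_0,\dots,U_r$, each with at most $|D|$ nodes, such that $U_0\subseteq S$, $U_r=D$, and each step has the form

$$U_{j+1}=(U_j\setminus\{A\})\cup Q,\qquad A\text{ free in }U_j,\quad Q\subseteq\mathrm{bd}(A)\setminus U_j.\tag{2}$$

**Proof.** We trace $D$ backwards through the game. Consider a move from $T$ to $T'$ and a stable set $U'\subseteq T'$. If $U'\subseteq T$, keep it. Otherwise the move expands a node $A$, and $Q=U'\cap\mathrm{bd}(A)$ is nonempty. Put $U=(U'\setminus Q)\cup\{A\}$. Then $U\subseteq T$, so $A$ is free in $U$. The set $U$ is disjoint from $\mathrm{bd}(A)$, so it is stable. Finally, $|U|\le|U'|$ and $U'=(U\setminus\{A\})\cup Q$. ∎

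## 4. Safe Sets and Uniqueness

Assessments in a LCN are usually intervals, so we prove uniqueness in a form that covers them. The argument is a variant of Doeblin's argument for Markov chains.

**Theorem 7.** Let $0<\delta<1$. Suppose every table entry is assessed by an interval of length at most $w$, contained in $[0,1-\delta]$. If $S$ is safe and $\phi$ is a formula over $S$, then the values of $\mathbb P(\phi)$ in any two models differ by at most $wn\delta^{-n}$. In particular, every safe set is determined.

**Proof.** Take two models $\mathbb P$ and $\mathbb P'$. Each satisfies (1) for some precise tables within the intervals. Let $d(T)$ be half the $\ell_1$ distance between their marginals on $T$. Let $M$ be the maximum of $d$ over the positions reachable from $S$.

Let $T$ be a nonempty reachable position. It has a free node $A$, and $T'=(T\setminus\{A\})\cup\mathrm{bd}(A)$ is contained in $v(A)$. By (1), the marginal of $\mathbb P$ on $T$ is the image of its marginal on $T'$ under a Markov kernel $K$, which keeps the values in $T\setminus\{A\}$ and draws $A$ from its table. The corresponding kernel for $\mathbb P'$ is within $w$ of $K$ in total variation.

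Write $K=\delta K_0+(1-\delta)K_1$, where $K_0$ keeps $T\setminus\{A\}$ and sets $A$ to false, and $K_1$ is another Markov kernel. Kernels do not increase $\ell_1$ distance, so

$$d(T)\le\delta\,d(T\setminus\{A\})+(1-\delta)\,d(T')+w .$$

As $d(T')\le M$, the gap $g=M-d$ satisfies $g(T)\ge\delta\, g(T\setminus\{A\})-w$. Since $g(\emptyset)=M$, induction on $|T|$ yields $g(T)\ge\delta^{|T|}M-|T|w$. At a position attaining $M$ the gap is zero, so $d(S)\le M\le wn\delta^{-n}$. ∎

For $w=0$ the proof does not use nonnegativity. It therefore applies to all real solutions of (1) with total mass one.

**Corollary 8.** In any structure, a set that contains a deadlock is not determined, and an ancestral set that contains no deadlock is determined. In particular, $\mathcal N$ is determined if and only if the relation "hides" is acyclic.

**Proof.** The game never leaves an ancestral set, so the second claim follows from Theorem 7.

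For the first, let $D$ be a deadlock, set all table entries to $1/2$, and put $\chi=\prod_{A\in D}(1-2X_A)$. For every function $f$ of $v(A)$, the sum of $(X_A-\frac12)f\chi$ over all configurations is zero. To see this, sum first over $X_A$ if $A\notin D$, and over a node of $D\cap h(A)$ if $A\in D$. Hence both distributions $2^{-n}(1\pm\chi/2)$ are models, and they differ on $D$. ∎

## 5. Unsafe Sets and Imprecision

A deadlock may lie many moves away from a query. To carry its imprecision to the query we need tables that depend on their arguments, and such tables are easily inconsistent. We avoid inconsistency by making neighbors mutually exclusive:

$$p_A=\lambda\,q_A,\qquad q_A=\prod_{B\in\mathrm{ne}(A)}(1-X_B)\prod_{B\in\mathrm{pa}(A)}\Big(1-\frac{X_B}{2}\Big).\tag{3}$$

This one family of tables serves for all structures and all queries.

**Theorem 9.** In any structure, suppose a stable deadlock can be reached from $S$. Then, for all sufficiently small $\lambda>0$, the LCN with tables (3) has two models with different marginals on $S$.

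We first record the consequence we are after.

**Theorem 10.** In a structure with no large ring, a set is determined if and only if it is safe. This can be decided in time polynomial in $n$.

**Proof.** Safe sets are determined by Theorem 7. From an unsafe set one can reach a minimal deadlock, which by Lemma 4 is stable and has at most three nodes. So Theorem 9 applies.

By Lemma 6, $S$ is unsafe exactly when steps of the form (2), through sets of at most three nodes, lead from a subset of $S$ to a deadlock. This is a reachability problem on $O(n^3)$ sets, and each $h(A)$ is found by graph search. ∎

The hypothesis holds in every structure without undirected edges, and in every structure without four pairwise adjacent nodes.

The proof of Theorem 9 takes two lemmas. Let $\Omega$ be the set of configurations whose true nodes form a stable set. The monomials $X_T$ with $T$ stable are a basis of the functions on $\Omega$, and the other monomials vanish on $\Omega$. Call a linear functional $\mu$ on these functions a *solution* if it vanishes on every space

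$$W_A=\{(X_A-\lambda q_A)f:\ f\text{ a function of }v(A)\},$$

with all functions restricted to $\Omega$. We allow $\lambda$ to be negative. Free nodes will play a role similar to that of heads in the parameterization of Evans and Richardson [9].

**Lemma 11.** For $|\lambda|$ small, there is exactly one solution with prescribed values on the constant $1$ and on the monomials $X_D$ of the stable deadlocks $D$. For fixed prescribed values, it is a rational function of $\lambda$.

**Proof.** For stable $T$, let $F(T)$ be the set of its free nodes, and put

$$b_T=X_{T\setminus F(T)}\prod_{B\in F(T)}(X_B-\lambda q_B).$$

These functions are polynomial in $\lambda$ and equal $X_T$ at $\lambda=0$. So they form a basis when $|\lambda|$ is small. We claim that $W_A$ is spanned by the $b_T$ with $A\in F(T)$.

Let $A\in F(T)$, so that $T\setminus\{A\}\subseteq v(A)$. Let $B$ be another free node of $T$. It is not a neighbor of $A$, because $T$ is stable. It is not a parent of $A$, because then it would hide $A$. Thus $B\notin\{A\}\cup h(A)\cup\mathrm{bd}(A)$, and (H2) gives $\mathrm{bd}(B)\subseteq v(A)$. All factors of $b_T$ other than $X_A-\lambda q_A$ are therefore functions of $v(A)$, and $b_T\in W_A$.

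On the other hand, $W_A$ is spanned by the functions $(X_A-\lambda q_A)X_U$ with $U\subseteq v(A)$ stable. If $U$ contains a neighbor of $A$, both $X_AX_U$ and $q_AX_U$ vanish on $\Omega$. The remaining sets $U$ correspond, through $T=U\cup\{A\}$, to the stable sets in which $A$ is free. So $\dim W_A$ is at most the number of independent functions $b_T$ that we found in $W_A$. The claim follows.

Consequently $\mu$ is a solution exactly when $\mu(b_T)=0$ whenever $F(T)\neq\emptyset$. The other basis elements are $1$ and the $X_D$. Rationality follows from Cramer's rule. ∎

Let $T$ be stable and let $A$ be free in $T$. Expanding the identity $\mu(X_T)=\lambda\mu(q_AX_{T\setminus\{A\}})$, we see that every solution satisfies

$$\mu(X_T)=\lambda\sum_Q(-1)^{|Q|}\,c_{T,A,Q}\;\mu\big(X_{(T\setminus\{A\})\cup Q}\big).\tag{4}$$

The sum is over the sets $Q\subseteq\mathrm{bd}(A)\setminus T$ for which $(T\setminus\{A\})\cup Q$ is stable, and $c_{T,A,Q}=2^{-|\mathrm{pa}(A)\cap(T\cup Q)|}>0$.

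**Lemma 12.** For small $\lambda>0$, the tables (3) have a model that is supported on $\Omega$ and positive on all of $\Omega$.

**Proof.** Take the solution with $\mu(1)=1$ and $\mu(X_D)=\lambda^{|D|}$ for all stable deadlocks $D$. Put $a_T=\lambda^{-|T|}\mu(X_T)$. Then $a_T=1$ when $T$ has no free node. For every other stable $T$, choose a free node $A$. Equation (4) becomes

$$a_T=\sum_Q(-\lambda)^{|Q|}\,c_{T,A,Q}\;a_{(T\setminus\{A\})\cup Q}.$$

This is a square linear system. At $\lambda=0$ it reads $a_T=c_{T,A,\emptyset}\,a_{T\setminus\{A\}}$, so it is triangular and nonsingular, and its solution is positive. Hence each $a_T$ has a positive limit as $\lambda$ decreases to zero.

By inclusion–exclusion, the configuration whose set of true nodes is $T$ has mass

$$\sum_{U\supseteq T,\ U\text{ stable}}(-1)^{|U\setminus T|}\mu(X_U)=\lambda^{|T|}\big(a_T+O(\lambda)\big).$$

This is positive for small $\lambda$. So $\mu$ is a probability distribution, and it satisfies (1). ∎

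It remains to show that the signs in (4) do not cancel the effect of a deadlock. We borrow a device from the theory of the hard-core lattice gas [15], where alternating signs disappear at negative activity.

**Proof of Theorem 9.** Let $D$ be a stable deadlock reachable from $S$, and take $U_0,\dots,U_r$ from Lemma 6. Let $\eta$ be the solution with $\eta(X_D)=(-1)^{|D|}$ that vanishes on $1$ and on the monomials of all other stable deadlocks. Put $u_T=(-1)^{|T|}\eta(X_T)$. For every stable $T$ and every free node $A$ of $T$, Equation (4) gives

$$u_T=-\lambda\sum_Q c_{T,A,Q}\;u_{(T\setminus\{A\})\cup Q}.\tag{5}$$

Suppose first that $\lambda$ is small and negative. Choose one free node in each stable set that has one. We obtain a system $u=e_D+|\lambda|Ru$, where $e_D$ is the unit vector at $D$ and $R$ is a nonnegative matrix independent of $\lambda$. Therefore $u=\sum_{j\ge0}|\lambda|^jR^je_D\ge0$.

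Equation (5) holds for all free nodes, including those we did not choose, and we now know that all its terms are nonnegative. So $u_{U_{j+1}}>0$ implies $u_{U_j}>0$. Since $u_D=1$, we get $u_{U_0}>0$.

Thus $\eta(X_{U_0})$ is a nonzero rational function of $\lambda$. It has finitely many zeros, so it is nonzero for all sufficiently small *positive* $\lambda$. For such $\lambda$, take the model $\mu$ of Lemma 12. For small $t>0$, the solution $\mu+t\eta$ is positive on $\Omega$ and has mass one, so it is a model. The two models give different expectations to $X_{U_0}$, and $U_0\subseteq S$. ∎

Every model of (3) is supported on $\Omega$, so the two lemmas also measure the imprecision: for small $\lambda>0$, the dimension of the credal set equals the number of stable deadlocks.

Without undirected edges, the tables and models just constructed are positive. With undirected edges, zeros may be indispensable.

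**Example 3.** Take the cycle $A\to B\to C\to D\sim E\sim A$. Nodes $A$ and $C$ hide each other, while $D$ and $E$ hide nothing. We can move from $\{E\}$ to $\{A,D\}$, then to $\{A,C,E\}$, and then to the deadlock $\{A,C\}$. So $\{E\}$ is not determined. Nevertheless, all models agree on $\mathbb P(E)$ whenever all table entries lie in $(0,1)$.

Indeed, for such tables the odds of $E$ given $X_A=a$ and $X_C=c$ are

$$\frac{\mathbb P(E\mid \neg D,a)}{\mathbb P(\neg E\mid \neg D,a)}\cdot\frac{\mathbb P(\neg D\mid \neg E,c)}{\mathbb P(\neg D\mid E,c)},$$

and all four numbers are given by the tables. Let $q_{ac}$ be the probability with these odds. The sign of $q_{a1}-q_{a0}$ does not depend on $a$. After relabeling the values of $C$, we may take it to be nonnegative.

Suppose two models differ on $E$, and scale their difference $\eta$ so that $\eta(E)=1$. Write $\kappa(a|e)$ for the probability that the table of $A$ gives to $X_A=a$ when $X_E=e$. Then $\eta(a,E)=\kappa(a|1)$ and $\eta(a,\neg E)=-\kappa(a|0)$. Computing $(1-q_{a0})\eta(a,E)-q_{a0}\eta(a,\neg E)$ in two ways gives

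$$(q_{a1}-q_{a0})\,\eta(a,C)=(1-q_{a0})\,\kappa(a|1)+q_{a0}\,\kappa(a|0).$$

The right side is positive and $0\le q_{a1}-q_{a0}\le1-q_{a0}$, so $\eta(a,C)\ge\kappa(a|1)$. Summing over $a$ gives $\eta(C)\ge1$. But in passing from $E$ to $A$, $B$ and $C$, each table multiplies the marginal difference by the difference of its two entries. Hence $|\eta(C)|<1$, a contradiction.

## 6. Inference and Factorization

In a structure without deadlocks, non-forcing tables have at most one model, just as in a chain graph. One might expect this model to be a product of local factors that can be computed from the tables. The next theorem stands in the way.

**Theorem 13.** The following problem is PSPACE-complete: given a structure without deadlocks, precise non-forcing rational tables, a node $A$ and a rational $\gamma$, decide whether there is a model with $\mathbb P(A)>\gamma$. Hardness holds for networks that have exactly one model, have boundaries of at most four nodes, and satisfy either $\mathbb P(A)\le1/4$ or $\mathbb P(A)\ge3/4$.

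The idea has a precedent in computation with closed timelike curves. There a loop carrying one bit acts as conditioning [14], and a loop carrying polynomially many bits yields PSPACE [1]. We use one-bit loops, and exploit strict descendants to nest them without creating a deadlock.

**Proof.** *Membership.* Equations (1), together with total mass one, form a linear system of exponential size whose coefficients are computable in polynomial time. By the remark after Theorem 7, it has at most one real solution. Rational linear systems can be tested for solvability, and solved, in space polylogarithmic in their size [4, 5]. Recomputing bits of the solution as needed, we can check nonnegativity and compare $\mathbb P(A)$ with $\gamma$ in polynomial space.

*The network.* We reduce from the evaluation of quantified Boolean formulas [16]. After inserting dummy variables, a formula takes the form $\Phi_1$, where

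$$\Phi_i(z_1,\dots,z_{i-1})=\neg\,\forall z_i\;\Phi_{i+1}(z_1,\dots,z_i),\qquad 1\le i\le k.$$

Here $\Phi_{k+1}$ is computed by two-input NAND gates $G_1,\dots,G_m$, listed in topological order, each with a path to the output $G_m$. Put

$$\varepsilon_i=32^{-i},\qquad\alpha=1-\frac{\varepsilon_{k+1}}m,\qquad L_i=\frac4{\varepsilon_i}.$$

The nodes are the gates and $C_i,Z_i,U_i$ for $1\le i\le k$, with $Z_i$ standing for $z_i$. We write $C_{k+1}$ for $G_m$ and omit nodes with index zero. Let $I_i$ consist of all gates and all $C_j,Z_j,U_j$ with $i<j\le k$.

| Node | Boundary | Table | Hidden nodes |
|---|---|---|---|
| $C_i$ | $U_i,\ C_{i-1},\ Z_{i-1}$ | $\frac{L_i}{1+L_i}(1-X_{U_i})$ | $I_i,\ Z_i,\ U_{i-1}$ |
| $Z_i$ | $C_i$ | $1/2$ | $I_i,\ U_i$ |
| gate | its inputs, $C_k,\ Z_k$ | $\alpha\cdot\mathrm{NAND}(\text{inputs})$ | gates downstream of it, $U_k$ |
| $U_i$ | $C_i,\ C_{i+1}$ | $\alpha(1-X_{C_i})X_{C_{i+1}}$ | none |

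The last column follows from the second, because a path can leave $I_i$ only through $U_i$, and can leave $U_i$ only through $C_i$. In the order

$$C_1,Z_1,\dots,C_k,Z_k,\ G_1,\dots,G_m,\ U_1,\dots,U_k,$$

each node hides only later nodes. So there is no deadlock, and by Corollary 8 there is at most one model. All tables are non-forcing and have polynomial size.

*The model.* Let $f_{k+1}(z_1,\dots,z_k)$ be the probability that $G_m$ is true when the gates are drawn in order from their tables. For $i=k,\dots,1$, define functions of $z_1,\dots,z_{i-1}$ by

$$F_i=\frac{f_{i+1}(\cdot,0)+f_{i+1}(\cdot,1)}2,\qquad\frac{f_i}{1-f_i}=L_i\,(1-\alpha F_i).\tag{6}$$

Consider the following auxiliary Bayesian network. The $Z_i$ are independent fair coins. For $i\le k$, node $C_i$ has parents $Z_1,\dots,Z_{i-1}$ and is true with probability $f_i$. Each gate is drawn from its table given its inputs, and each $U_i$ from its table given $C_i$ and $C_{i+1}$. We check that this distribution satisfies (1).

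If $A$ is a gate, a $Z_i$ or a $U_i$, then its parents in the auxiliary network lie in $\mathrm{bd}(A)$, and its descendants there lie in $h(A)$. So (1) follows from the Markov condition for Bayesian networks.

The nodes visible from $C_i$ are $U_i$, the nodes $C_j,Z_j$ with $j<i$, and the nodes $U_j$ with $j<i-1$. Condition on all of these except $U_i$. Then $C_i$ and $C_{i+1}$ are independent, with probabilities $f_i$ and $F_i$. The event $C_i\wedge U_i$ has probability zero. The events $C_i\wedge\neg U_i$ and $\neg C_i\wedge\neg U_i$ have probabilities $f_i$ and $(1-f_i)(1-\alpha F_i)$, whose ratio is $L_i$ by (6). This is exactly the table of $C_i$.

So the network has exactly one model, and in it $\mathbb P(C_1)=f_1$.

*The gap.* We show by downward induction that $f_i\le1/4$ where $\Phi_i$ is false, and $f_i\ge1-\varepsilon_i$ where $\Phi_i$ is true. This holds for $i=k+1$, as the probability that some gate errs is at most $m(1-\alpha)=\varepsilon_{k+1}$.

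If $\Phi_i$ is false, then $\Phi_{i+1}$ is true for both values of $z_i$. Hence $1-\alpha F_i\le2\varepsilon_{i+1}$, and the odds in (6) are at most $2\varepsilon_{i+1}L_i=1/4$.

If $\Phi_i$ is true, then $\Phi_{i+1}$ is false for some value of $z_i$, so $F_i\le5/8$. The odds are then at least $3L_i/8>1/\varepsilon_i$, which gives $1-f_i<\varepsilon_i$.

Taking $A=C_1$ and $\gamma=1/2$ completes the reduction. ∎

The auxiliary Bayesian network in this proof has tables of exponential size. To state that no compact replacement can be found, define a *block factorization* as follows. The variables, possibly including auxiliary ones, are divided into ordered blocks. The distribution of each block, given the earlier blocks, is a normalized product of explicitly tabulated nonnegative rational factors. Bayesian networks, Markov networks and chain graph models are all of this kind.

**Corollary 14.** Suppose a polynomial-time algorithm turns every consistent network as in Theorem 13 into a block factorization that gives the probability of each proposition to within $1/5$. Then $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses.

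**Proof.** With an NP oracle, witnesses of a polynomial-time relation can be sampled almost uniformly in randomized polynomial time [11]. After clearing denominators, sampling a block amounts to sampling uniformly a pair $(x,j)$, where $x$ is a configuration of the block and $j$ is a positive integer at most the weight of $x$. We can thus sample the blocks in order and estimate the probability of $C_1$. This separates values at most $1/4+1/5$ from values at least $3/4-1/5$. ∎

## 7. Conclusion

We have seen that strict descendants govern how much a LCN's tables specify. Non-forcing tables always fix the joint distribution exactly when there is no deadlock. In the absence of large rings, they always fix a marginal exactly when no deadlock can be reached from it. Structures without deadlocks thus share the uniqueness property of chain graphs, but they can encode any computation in polynomial space. Unless the polynomial hierarchy collapses, the original Markov condition admits no efficiently computable block factorization for cyclic structures, even an approximate one with auxiliary variables.

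One case of the characterization remains open. We do not know whether an unsafe set can be determined when it contains no deadlock and every minimal deadlock reachable from it is a large ring. The tables (3) do not help there, because mutual exclusion inside a large ring removes the interaction that the ring leaves free.

The role of hard constraints also deserves more study. Example 3 shows that a criterion for strictly positive tables must differ from ours. Our reduction uses zeros as well, and we do not know whether Theorem 13 holds without them.
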